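\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\hJ}{\widehat J}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hpi}{\widehat\pi}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bfseries Policy Learning with Multi-Step Transition Predictions: A Short Proof by Exponential Moments}
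\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of upcoming transitions reduce the amount of data needed to control a discounted MDP. \citet{lu2026} made this precise for the block-feedback protocol by showing that their model-based algorithm, BF--BOLA, learns a near-optimal policy at the minimax rate in both environment samples and prediction samples. We give a short, self-contained proof of their policy-learning theorem. It rests on two elementary facts. Chernoff's exponential-moment identity survives, up to a factor of two, when the test function depends stably on the sample. The log-moment-generating functions that it produces then telescope along any trajectory. The proof needs no variance estimates and no intermediate model, and it treats all prediction horizons at once. It covers arbitrary prediction laws and the whole accuracy range of the original theorem, with explicit constants and fewer logarithmic factors. The companion theorem on Bayesian value estimation follows in a few more lines.
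\end{abstract}

\section{Introduction}

A controller often receives a forecast before it has to act. When the forecast specifies some of the transition probabilities for the coming periods, those probabilities need not be learned from the environment. The controller must instead learn how future forecasts are distributed, since this determines the value of the states it reaches.

\citet{lu2026} study this exchange in discounted Markov decision processes (MDPs) where a new prediction arrives every \(K\) periods. Their algorithm, BF--BOLA, plans in the empirical model built from \(N_1\) samples of each unpredicted transition row and \(N_2\) sampled predictions. Their main learning result, Theorem~5.1 of that paper, says that its policy is \(\varepsilon\)-optimal, for any \(\varepsilon\in(0,1]\), with
\[
N_1=\widetilde O\!\left(\frac1{(1-\gamma)^3\varepsilon^2}\right),
\qquad
N_2=\widetilde O\!\left(1+\frac{\gamma^{2K}}{(1-\gamma)^2(1-\gamma^K)\varepsilon^2}\right).
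\]

The proof, however, is long. The fitted values depend on the samples against which they are averaged, so ordinary concentration does not apply. The sharp dependence on \(1-\gamma\) also rules out bounding each one-step error by its worst case. \citet{lu2026} meet these difficulties with a Bernstein inequality for stable functions and a series of comparisons between true and empirical variances. The argument occupies twelve lemmas in their Appendices C and D, imports a moment inequality of \citet{bousquet2020}, and handles \(\gamma^K<1/2\) and \(\gamma^K\ge1/2\) by different methods.

In this work, we keep the sampling error in exponential form throughout and never convert it into a variance. Each of the two difficulties is then resolved by one short lemma. We reprove Theorems~5.1 and~5.2 of \citet{lu2026}. Their Bellman equation, value-of-information bounds, and lower bounds are separate results, which we neither use nor reprove.

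\subsection{Main Contributions}

The proof has three parts, which Table~\ref{tab:comparison} sets beside the original argument.

\subsubsection{A Chernoff Bound for Stable Functions}
Let \(\widehat\nu\) be the empirical law of \(n\) independent draws from \(\nu\). For a fixed function \(g\), the quantity \(\exp\{n(\widehat\nu g-\log\nu e^g)\}\) has mean one. We show that its mean is at most two if \(g\) depends on the draws but moves by at most \(1/(50n)\) when one is replaced. An exact symmetrization reduces this to an overlap count on the cube, due to \citet{nguyencung2026a}, which we include in full.

\subsubsection{Error Propagation without Variances}
The Chernoff bound turns the empirical Bellman equation into an inequality for exponential moments under the \emph{true} dynamics. Two tangent-line bounds make this inequality linear in the exponential of the fitted value, and it then telescopes. A positive exponent bounds the value of the learned policy from below. A negative exponent bounds the value of every policy from above.

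\subsubsection{One Argument for All Prediction Horizons}
The factor \(\gamma^{2K}\) comes from using the exponent \(\lambda\) for transition samples and \(\lambda/\gamma^K\) for prediction samples. No case distinction is needed. The logarithmic factors we obtain do not involve \(K\), \(\gamma\), \(\varepsilon\), or the sample sizes.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.21\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.25\textwidth}@{}}
\toprule
Task & \citet{lu2026} & This paper\\
\midrule
Concentration for fitted values & Lemmas D.2--D.4, using the Bousquet--Klochkov--Zhivotovskiy, Bernstein, Efron--Stein, and McDiarmid inequalities & The same stability bound, and Lemma~\ref{lem:chernoff}\\
Accumulation of errors & Return-variance bounds, variance transfers, and self-bounding inequalities, per step and per block & Lemma~\ref{lem:telescope}\\
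Comparison with \(V^*\) & An intermediate model for long blocks, and Theorem 5.2 for short blocks & A change of sign of \(\lambda\)\\
The factor \(\gamma^{2K}\) & Lemma D.1 and three parameter regimes & The exponent \(\lambda/\gamma^K\)\\
\bottomrule
\end{tabularx}
\caption{The two proofs of the policy-learning theorem.}
\label{tab:comparison}
\end{table}

\subsection{Related Literature}

\subsubsection{Learning with Predictions}
The model, the algorithm, and the rates are those of \citet{lu2026}. We also keep three ideas from their analysis: the fitted values are stable under replacement of one sample (their Lemma~D.4), exponential moments can be integrated over a continuous prediction space (Lemma~D.3), and an error in the prediction law does not affect the current block (Lemma~D.1). We prove what we need of each. \citet{pla2026} obtain minimax bounds for the related model of i.i.d.\ contexts, using a variance-reduced algorithm.

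\subsubsection{Model-Based RL}
Sharp analyses of empirical planning combine Bernstein's inequality with a bound on the total variance of the return \citep{azar2013}. \citet{agarwal2020} decouple the fitted value from a transition row through a one-parameter family of absorbing MDPs. \citet{zurek2026} streamline this method by bracketing a scalar Bellman residual. They also simplify the error decomposition, which in their version involves the variance of the fitted value under the true kernel. We likewise evaluate the fitted value under the true kernel. Without predictions, their theorem is stronger than ours, since it has the same logarithm and allows every \(\varepsilon\le(1-\gamma)^{-1}\). The absorbing construction relies on each row entering the Bellman equation through one number. Under block feedback, a row is applied to a different vector for every phase and prediction, and the prediction samples are shared by all states, so the construction does not directly apply.

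\subsubsection{Stability and Exponential Transforms}
Generalization under uniform stability was studied by \citet{bousquet2002} and sharpened by \citet{feldman2019} and \citet{bousquet2020}. \citet{nguyencung2026a} removed the remaining factor \(\log n\) by a two-copy randomization and a count of the fixed points of a random map on the cube. Step~3 in Appendix~\ref{app:chernoff} is their count (Lemma~3 of that paper) in geometric language. Our addition is to apply the randomization to normalized exponentials, for which it is an identity. This removes their centering and bounded-difference estimates. A later paper of \citet{nguyencung2026b} proves a variance-sensitive bound through weak-type estimates and interpolation. That bound could replace Lemma~D.2 of \citet{lu2026}, but it does not address the propagation of errors.

Exponentiating a Bellman equation is standard in risk-sensitive control \citep{howard1972,fei2021}. Here the objective and the algorithm are risk neutral, and the transform appears only in the analysis.

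\section{Model and Learning Algorithm}
\label{sec:model}

This section recalls the setting of \citet{lu2026}. We write \(\nu f\) for the integral of \(f\) against a probability measure \(\nu\).

\subsection{MDPs with Transition Predictions}

Let \(\cS\) and \(\cA\) be finite sets of states and actions. A pair \(z=(s,a)\) has a deterministic reward \(r(z)\in[0,1]\) and a transition row \(P_z\), which is a probability vector on \(\cS\). Fix a discount factor \(\gamma\in(0,1)\) and a block length \(K\ge1\), and put
\[
H:=\frac1{1-\gamma},\qquad \beta:=\gamma^K .
\]
Time \(t=bK+j\), with \(0\le j<K\), is phase \(j\) of block \(b\).

Predictions cover a set of actions \(\cA^-\subseteq\cA\), and \(\cU:=\cS\times(\cA\setminus\cA^-)\) is the set of uncovered pairs. A prediction \(\bs\) lists a probability vector \(\sigma_{j,z}\) on \(\cS\) for every phase \(j\) and every \(z\notin\cU\). Predictions have an arbitrary Borel law \(\mu\), and \(\bS_b\) denotes the prediction revealed at the start of block \(b\). Let \(P^{\bs}_{j,z}\) equal \(P_z\) if \(z\in\cU\) and \(\sigma_{j,z}\) otherwise.

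\begin{assumption}[Block dynamics]
\label{assump:dynamics}
\leavevmode
\begin{enumerate}[(i)]
\item The prediction \(\bS_b\) has law \(\mu\) and is independent of the history up to and including the state \(S_{bK}\).
\item Let \(\mathcal F_t\) be generated by the states, actions, and predictions observed through time \(t=bK+j\). Given \(\mathcal F_t\), the state \(S_{t+1}\) has law \(P^{\bS_b}_{j,(S_t,A_t)}\).
\end{enumerate}
\end{assumption}

These are parts 1 and 3 of Assumption~2.1 in \citet{lu2026}. The other two parts will not be needed.

\subsection{Block-Feedback Policies}

A block-feedback policy \(\pi\) draws \(A_t\) from a distribution that depends measurably on \((j,S_t,\bS_b)\). Its Bayesian value and the optimal Bayesian value are
\[
V^\pi(s):=\E^\pi\Bigl[\,\sum_{t\ge0}\gamma^tr(S_t,A_t)\Bigm|S_0=s\Bigr],
\qquad
V^*(s):=\sup_\pi V^\pi(s).
\]
The expectation includes the first prediction \(\bS_0\).

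\subsection{Sampling Model and BF--BOLA}

The learner observes every reward once, \(N_1\) draws from \(P_z\) for each \(z\in\cU\), and \(N_2\ge1\) draws from \(\mu\). All draws are independent. The budgets are therefore \(D_1=|\cU|N_1+|\cS||\cA|\) environment samples and \(D_2=N_2\) prediction samples. Let \(\hP_z\) and \(\hmu\) be the empirical laws, and define \(\hP^{\bs}_{j,z}\) like \(P^{\bs}_{j,z}\), with \(\hP_z\) in place of \(P_z\). BF--BOLA solves
\begin{align}
\hJ_j(s,\bs)&=\max_{a\in\cA}\Bigl\{r(s,a)+\gamma\hP^{\bs}_{j,(s,a)}\hJ_{j+1}(\cdot,\bs)\Bigr\},\qquad 0\le j<K,
\label{eq:within}\\
\hJ_K(s,\bs)&=\hV(s)=\hmu\hJ_0(s,\cdot).
\label{eq:boundary}
\end{align}
Running \eqref{eq:within} from a terminal vector and averaging under \(\hmu\) is a \(\beta\)-contraction of \([0,H]^{\cS}\). The system thus has a unique solution with values in \([0,H]\). As a limit of value iterates, the solution is jointly measurable in the samples and \(\bs\). The learned policy \(\hpi\) plays a maximizer in \eqref{eq:within} for the observed prediction, with ties broken by a fixed measurable rule.

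\section{Two Exponential-Moment Inequalities}
\label{sec:tools}

We now state the two lemmas on which the analysis rests. Neither refers to predictions.

\subsection{Concentration for Stable Functions}

For a law \(\nu\), an empirical law \(\widehat\nu\) of draws from it, and a bounded function \(g\), define the \emph{excess}
\[
\Delta_\nu(g):=\widehat\nu g-\log\nu e^{g}.
\]

\begin{lemma}[Stable Chernoff bound]
\label{lem:chernoff}
Let \(Y=(Y_1,\ldots,Y_n)\) be independent draws from a law \(\nu\) on a measurable space \(\mathcal Y\), with empirical law \(\widehat\nu\). For \(y\in\mathcal Y^n\), let \(g_y:\mathcal Y\to\mathbb R\) be bounded and jointly measurable in \(y\) and its argument. Suppose that \(\|g_y-g_{y'}\|_\infty\le1/(50n)\) whenever \(y\) and \(y'\) differ in one coordinate. Then
\[
\E\, e^{n\Delta_\nu(g_Y)}\le2 .
\]
\end{lemma}

Appendix~\ref{app:chernoff} contains the proof. Both terms of the excess involve the fitted function \(g_Y\) itself, so we never have to compare it with a fixed target.

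\subsection{Telescoping along a Trajectory}

\begin{lemma}[Exponential telescoping]
\label{lem:telescope}
Let \(X_t\in[0,H]\), \(R_t\in[0,1]\), and \(d_t\ge0\) be adapted to a filtration with conditional expectations \(\E_t\). Let \(\lambda\in\mathbb R\) satisfy \(|\lambda|H\le1/2\). If
\begin{equation}
\lambda X_t\le\lambda R_t+d_t+\gamma\log\E_te^{\lambda X_{t+1}}\qquad\text{for all }t\ge0,
\label{eq:one-step}
\end{equation}
then
\[
\lambda\,\E\Bigl[X_0-\sum_{t\ge0}\gamma^tR_t\Bigr]\le2\lambda^2H^2+2\,\E\sum_{t\ge0}\gamma^td_t .
\]
\end{lemma}

Appendix~\ref{app:telescope} contains the proof. Applying Hoeffding's lemma separately at each step would cost order \(\lambda^2H^3\). The lemma saves one factor of \(H\), which is the saving usually drawn from the law of total variance.

\section{Sample Complexity Guarantees}
\label{sec:guarantees}

For a confidence level \(\delta\in(0,1)\), set \(L_1:=\log(18|\cS||\cA|/\delta)\) and \(L_2:=\log(18|\cS|/\delta)\).

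\subsection{Policy Learning}

\begin{theorem}[Policy Learning with BF--BOLA]
\label{thm:policy}
Let Assumption~\ref{assump:dynamics} hold, and let \(K\ge1\), \(\delta\in(0,1)\), and \(\varepsilon\in(0,1]\). If the positive integers \(N_1,N_2\) satisfy
\begin{equation}
N_1\ge\frac{500L_1}{(1-\gamma)^3\varepsilon^2},
\qquad
N_2\ge\frac{500L_2\,\gamma^{2K}}{(1-\gamma)^2(1-\gamma^K)\varepsilon^2},
\label{eq:sizes}
\end{equation}
then \(\|V^*-V^{\hpi}\|_\infty\le\varepsilon\) with probability at least \(1-\delta\).
\end{theorem}

We prove the theorem in Appendix~\ref{app:policy}. Rounding the two bounds up to integers gives the budgets in Theorem~5.1 of \citet{lu2026}.

\paragraph{Environment samples.}
With exponent \(\lambda>0\), the two lemmas give an error of order \(\lambda H^2+HL_1/(\lambda N_1)\). Taking \(\lambda\) of order \(\varepsilon/H^2\) yields the cubic rate. Stability requires \(\lambda H^2\) to be small, which is where \(\varepsilon\le1\) is used. If \(\cU=\varnothing\), no transitions are sampled and the condition on \(N_1\) costs nothing.

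\paragraph{Prediction samples.}
Errors in \(\hmu\) enter only at times \(K,2K,\ldots\), whose discount weights sum to \(\beta/(1-\beta)\). The larger exponent \(\lambda/\beta\) supplies a second factor of \(\beta\). Once the second bound in \eqref{eq:sizes} drops below one, a single sampled prediction suffices.

\subsection{Bayesian Value Estimation}

\begin{theorem}[Value Estimation with BF--BOLA]
\label{thm:value}
In the setting of Theorem~\ref{thm:policy}, suppose that \eqref{eq:sizes} holds with the factor \(\gamma^{2K}\) replaced by \(1\). Then \(\|\hV-V^*\|_\infty\le\varepsilon\) with probability at least \(1-\delta\).
\end{theorem}

We prove this in Appendix~\ref{app:value}. It implies Theorem~5.2 of \citet{lu2026}, whose tradeoff factors \(\alpha^{-2}\) and \((1-\alpha)^{-2}\) both exceed one.

\section{Conclusion}

The learning guarantees for BF--BOLA follow from a Chernoff bound for stable functions and a telescoping inequality. The output of the first is the hypothesis of the second, so no variance has to be estimated between them. Like the original theorem, our result is stated for \(\varepsilon\le1\). It would be interesting to reach the range \(\varepsilon\le(1-\gamma)^{-1}\) that is available without predictions.

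\clearpage
\appendix

\section*{Appendix Roadmap}
Appendix~\ref{app:learning} derives both theorems from the lemmas of Section~\ref{sec:tools}, and Appendix~\ref{app:supporting} proves those lemmas.

\section{BF--BOLA Learning Guarantees}
\label{app:learning}

We will use the calculation behind the lemma of \citet{hoeffding1963}. Suppose that \(g\) takes values in an interval of length \(B\). The second derivative of \(\theta\mapsto\log\mu e^{\theta g}\) is the variance of \(g\) under a tilted law, so it is at most \(B^2/4\). Hence \(\phi(\theta):=\log\mu e^{\theta g}-\theta^2B^2/8\) is concave with \(\phi(0)=0\). The inequalities \(\beta\phi(1)\le\phi(\beta)\) and \(\phi(1)\le\phi'(0)\) read
\begin{equation}
\beta\log\mu e^{g}\le\log\mu e^{\beta g}+\frac{\beta(1-\beta)B^2}8,
\qquad
\log\mu e^{g}\le\mu g+\frac{B^2}8 .
\label{eq:hoeffding}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:policy}}
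\label{app:policy}

We compare both \(V^*\) and \(V^{\hpi}\) with \(V^\circ(s):=\mu\hJ_0(s,\cdot)\), the fitted value averaged under the true prediction law. Let \(\lambda\) be either of the two numbers \(\pm\varepsilon/(50H^2)\), and define
\[
f_{j,\bs}:=\lambda\hJ_{j+1}(\cdot,\bs),\qquad g_s:=\frac\lambda\beta\,\hJ_0(s,\cdot).
\]
The first is a function of the next state, and the second is a function of the prediction.

\paragraph{Step 1. Check stability.}
Replace one sample, and let \(m_j\) be the supremum over \((s,\bs)\) of the absolute change in \(\hJ_j(s,\bs)\). For a transition sample, \eqref{eq:within} and \eqref{eq:boundary} give \(m_j\le\gamma m_{j+1}+H/N_1\) for \(j<K\), and \(m_K\le m_0\). Thus \(\max_jm_j\le H^2/N_1\). For a prediction sample, they give \(m_0\le\beta m_K\) and \(m_K\le m_0+H/N_2\). Thus \(m_0\le\beta H^2/N_2\), because \(1-\beta\ge1/H\).

Since \(|\lambda|H^2\le1/50\), one transition sample moves \(f_{j,\bs}\) by at most \(1/(50N_1)\), and one prediction sample moves \(g_s\) by at most \(1/(50N_2)\).

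\paragraph{Step 2. Bound the excesses.}
Writing \(x_+=\max\{x,0\}\), let
\[
u_j(\bs):=\max_{z\in\cU}\Delta_{P_z}(f_{j,\bs})_+,
\qquad
\bar u:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mu u_{t\bmod K},
\qquad
w:=\max_{s\in\cS}\Delta_\mu(g_s)_+,
\]
with \(u_j=0\) if \(\cU=\varnothing\). By Step~1, Lemma~\ref{lem:chernoff} applies to each of these excesses once we condition on the samples from all other sources. Bounding a maximum of exponentials by their sum, we obtain
\[
\E e^{N_1u_j(\bs)}\le1+2|\cU|\le3|\cS||\cA|\quad\text{for each }j,\bs,
\qquad
\E e^{N_2w}\le3|\cS| .
\]
Since \(\bar u\) is an average of the \(u_j(\bs)\) with nonrandom weights, Jensen's inequality and Fubini's theorem give \(\E e^{N_1\bar u}\le3|\cS||\cA|\). By Markov's inequality, each of the bounds
\begin{equation}
\bar u\le L_1/N_1,\qquad w\le L_2/N_2
\label{eq:event}
\end{equation}
fails with probability at most \(\delta/6\). With probability at least \(1-2\delta/3\), both hold for both signs of \(\lambda\). From now on, we fix training samples for which they do.

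\paragraph{Step 3. Follow a policy in the true model.}
Take \(\pi=\hpi\) if \(\lambda>0\), and let \(\pi\) be any policy if \(\lambda<0\). Run \(\pi\) from \(S_0=s\), and write \(\E_t=\E[\,\cdot\mid\mathcal F_t]\). At time \(t=bK+j\), set \(X_t:=\hJ_j(S_t,\bS_b)\) and \(R_t:=r(S_t,A_t)\). Then
\begin{align}
\lambda X_t
&\le\lambda R_t+\gamma\hP^{\bS_b}_{j,(S_t,A_t)}f_{j,\bS_b}\notag\\
&\le\lambda R_t+u_j(\bS_b)+\gamma\log\E_te^{\lambda\hJ_{j+1}(S_{t+1},\bS_b)} .
\label{eq:path}
\end{align}
The first line follows from \eqref{eq:within}. It is an equality for the greedy action, and it holds for every action when \(\lambda<0\). The second line uses Assumption~\ref{assump:dynamics}(ii), together with the definition of \(u_j\ge0\) if the action is uncovered and Jensen's inequality if it is covered.

For \(j<K-1\), the last exponent in \eqref{eq:path} is \(\lambda X_{t+1}\). For \(j=K-1\), it is \(\lambda\hV(S_{t+1})\). In that case we use \eqref{eq:boundary}, the definition of \(w\), and the first part of \eqref{eq:hoeffding} with \(B=|\lambda|H/\beta\). For every state \(s'\), they give
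\[
\lambda\hV(s')=\beta\,\hmu g_{s'}\le\beta w+\beta\log\mu e^{g_{s'}}\le v+\log\mu e^{\lambda\hJ_0(s',\cdot)},
\qquad
v:=\beta w+\frac{(1-\beta)\lambda^2H^2}{8\beta}.
\]
By Assumption~\ref{assump:dynamics}(i), it follows that \(\E_te^{\lambda\hV(S_{t+1})}\le e^v\,\E_te^{\lambda X_{t+1}}\). Therefore \eqref{eq:one-step} holds at all times with \(d_t:=u_j(\bS_b)+\gamma v\mathbf 1\{j=K-1\}\). Each \(\bS_b\) has law \(\mu\), so
\[
\E\sum_{t\ge0}\gamma^td_t=H\bar u+\frac{\beta v}{1-\beta}=H\bar u+\frac{\beta^2w}{1-\beta}+\frac{\lambda^2H^2}8 .
\]

\paragraph{Step 4. Telescope and conclude.}
We have \(\E X_0=V^\circ(s)\). Apply Lemma~\ref{lem:telescope}, divide by \(|\lambda|\), and substitute \eqref{eq:event} and then \eqref{eq:sizes}:
\[
\operatorname{sgn}(\lambda)\bigl(V^\circ(s)-V^\pi(s)\bigr)
\le\frac{9\varepsilon}{200}+\frac{100}\varepsilon\left(\frac{H^3L_1}{N_1}+\frac{\beta^2H^2L_2}{(1-\beta)N_2}\right)
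\le\frac{9\varepsilon}{200}+\frac{2\varepsilon}5\le\frac\varepsilon2 .
\]
For \(\lambda<0\), we take the supremum over \(\pi\). The two signs together give, at every state,
\begin{equation}
V^*-\frac\varepsilon2\le V^\circ\le V^{\hpi}+\frac\varepsilon2 .
\label{eq:sandwich}
\end{equation}
Since \(V^{\hpi}\le V^*\), the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:value}}
\label{app:value}

By \eqref{eq:sandwich}, \(\|V^\circ-V^*\|_\infty\le\varepsilon/2\) with probability at least \(1-2\delta/3\). The function \(\lambda\hJ_0(s,\cdot)=\beta g_s\) also satisfies the stability condition of Lemma~\ref{lem:chernoff}. Its excess is therefore at most \(L_2/N_2\) for all \(s\) and both signs of \(\lambda\), except with probability at most \(4|\cS|e^{-L_2}\le\delta/3\). The second part of \eqref{eq:hoeffding} then gives
\[
\|\hV-V^\circ\|_\infty\le\frac{|\lambda|H^2}8+\frac{L_2}{|\lambda|N_2}\le\frac\varepsilon{400}+\frac\varepsilon{10},
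\]
and the triangle inequality finishes the proof. \qed

\section{Supporting Bounds}
\label{app:supporting}

\subsection{Proof of Lemma~\ref{lem:chernoff}}
\label{app:chernoff}

Let \(p_y:=e^{g_y}/\nu e^{g_y}\), so that \(\nu p_y=1\). The expectation to be bounded is
\[
I:=\int_{\mathcal Y^n}\prod_{i=1}^np_y(y_i)\,\nu(dy_i).
\]

\paragraph{Step 1. Normalize.}
Fix any \(y^0\in\mathcal Y^n\). Replace each \(g_y\) by \(g_y-g_{y^0}\), and replace \(\nu\) by the probability measure proportional to \(e^{g_{y^0}}\nu\). This changes neither the stability condition nor the factors \(p_y(y_i)\nu(dy_i)\). We may therefore assume that \(\|g_y\|_\infty\le1/50\) for all \(y\). If \(y\) and \(y'\) differ in at most \(k\) coordinates, then \(|\log p_y|\le1/25\) and \(|\log p_y-\log p_{y'}|\le k/(25n)\). Since \(e^{1/25}\le5/4\), we obtain
\begin{equation}
\|p_y-1\|_\infty\le\frac1{20},\qquad\|p_y-p_{y'}\|_\infty\le\frac k{20n}.
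\label{eq:density}
\end{equation}

\paragraph{Step 2. Symmetrize.}
Draw \(2n\) independent points \(Y_i^{+1},Y_i^{-1}\) from \(\nu\). For \(x\in\{-1,+1\}^n\), let
\[
Y^x:=(Y_1^{x_1},\ldots,Y_n^{x_n}),\qquad\tau_i(x):=p_{Y^x}(Y_i^{+1})-p_{Y^x}(Y_i^{-1}).
\]
Then \(1+x_i\tau_i(x)=p_{Y^x}(Y_i^{x_i})+\bigl[1-p_{Y^x}(Y_i^{-x_i})\bigr]\). Given \(Y^x\), the \(n\) brackets are independent and have mean zero. Hence, for every \(x\),
\begin{equation}
I=\E\prod_{i=1}^n\bigl(1+x_i\tau_i(x)\bigr).
\label{eq:symmetrized}
\end{equation}

\paragraph{Step 3. Count overlaps.}
Fix the \(2n\) points. By \eqref{eq:density}, \(|\tau_i(x)|\le1/10\). The product in \eqref{eq:symmetrized} is thus the volume of the box
\[
B_x:=\bigl\{\xi\in[-1,1]^n:\ x_i\xi_i<x_i\tau_i(x)\text{ for all }i\bigr\},
\]
whose sides have length at least \(9/10\). Suppose that \(x'\) differs from \(x\) in exactly \(k\) coordinates. In each such coordinate \(i\), the sides of \(B_x\) and \(B_{x'}\) start from opposite ends of \([-1,1]\). They overlap in length at most \(|\tau_i(x)-\tau_i(x')|\), which is at most \(k/(10n)\) by \eqref{eq:density}. Using \(\binom nk\le(en/k)^k\), we get
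\[
\sum_{x'\ne x}\frac{\vol(B_x\cap B_{x'})}{\vol(B_x)}
\le\sum_{k=1}^n\binom nk\Bigl(\frac k{9n}\Bigr)^k
\le\sum_{k\ge1}\Bigl(\frac e9\Bigr)^k<\frac12 .
\]
At least half of each box therefore lies in no other box. These parts are disjoint subsets of \([-1,1]^n\), so \(\sum_x\vol(B_x)\le2\cdot2^n\). Taking expectations and using \eqref{eq:symmetrized} gives \(I\le2\). \qed

\subsection{Proof of Lemma~\ref{lem:telescope}}
\label{app:telescope}

Let \(Z_t:=e^{\lambda X_t}\). Since \(|\lambda|H\le1/2\), we have \(Z_t\le2\) and \(|Z_t-1|\le2|\lambda|H\). We exponentiate \eqref{eq:one-step} and use the tangent-line bounds \(1-x\le e^{-x}\) and \(x^\gamma\le1+\gamma(x-1)\):
\[
Z_t(1-\lambda R_t-d_t)\le Z_te^{-\lambda R_t-d_t}\le(\E_tZ_{t+1})^\gamma\le1+\gamma\,\E_t(Z_{t+1}-1).
\]
Rearranging gives
\[
(Z_t-1)-\gamma\,\E_t(Z_{t+1}-1)\le Z_t(\lambda R_t+d_t)\le\lambda R_t+2\lambda^2H+2d_t .
\]
Multiply by \(\gamma^t\), take expectations, and sum over \(t\ge0\). The left side telescopes to \(\E(Z_0-1)\), which is at least \(\lambda\E X_0\). \qed

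\end{document}
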